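\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ep}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\LARGE Open lifts and local solutions in the leader's variable for Single-Leader-Multi-Follower games with cardinality constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Aussel, Lasluisa and Salas showed that a Single-Leader-Multi-Follower game with a cardinality constraint and convex, qualified followers has the same global solutions as a single-level problem. Their equivalence fails for local solutions. For polynomial data, we construct a quadratically constrained problem of polynomial size whose global and local solutions are exactly those of the leader, where ``local'' refers to the leader's variable alone. Thus neither the multipliers, nor the support, nor the choice among equilibria creates an artificial local solution. This follows from a general theorem that uses no convexity. Every polynomial system with auxiliary variables can be replaced, at polynomial cost, by one with the same projection, in such a way that the projection map is open wherever its image is locally closed. Local closedness is necessary for openness. The result also applies to mixed cardinality constraints, and to cardinality constraints shared by the followers.

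\section{Introduction}

In a Single-Leader-Multi-Follower (SLMF) game, a leader chooses $x$ and several followers respond with a generalized Nash equilibrium $y$; see \cite{AS} for a survey and \cite{ASS} for the relation with bilevel programs. Aussel, Lasluisa and Salas \cite{ALS} studied such games under a cardinality constraint $\|y\|_0\le K$. They combined the followers' Karush--Kuhn--Tucker (KKT) conditions with the description of sparsity from \cite{BKS}. This gives a mathematical program with complementarity constraints (MPCC) that has the same feasible points and global solutions as the game \cite[Theorem 3.8]{ALS}.

A local solution of that MPCC need not be locally optimal for the leader, for three separate reasons.
\begin{enumerate}
\item The Lagrange multipliers may have to jump when $(x,y)$ moves \cite{DD}. Reformulations based on duality have the same defect \cite{DM}.
\item The variables encoding the support may have to jump \cite[Example 3.7]{ALS}.
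\item The equilibrium $y$ may have to jump. Even a local minimizer in the pair $(x,y)$ need not be a local minimizer of the leader's cost as a function of $x$ \cite{Dempe,DMZ}.
\end{enumerate}
The third obstruction is of a different nature from the first two. For fixed $(x,y)$, the multipliers and the support variables range over polyhedra. For fixed $x$, the sparse equilibria form a set that is typically nonconvex and may be disconnected.

The published positive results that we know of impose extra conditions. Dempe and Dutta \cite{DD} require local optimality for all multipliers at once. Benko and Mehlitz \cite{BM} treat arbitrary auxiliary variables, and show that inner semicontinuity of their feasible set is sufficient. Levin, Kileel and Boumal \cite{LKB} show that a parametrization preserves local minimizers for all objectives exactly when it is an open map. These results test a given formulation, but do not repair one that fails the test. One can remove the auxiliary variables by using value functions, which are implicit, or by quantifier elimination, which has exponential size in general.

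We show that every polynomial formulation can be repaired at polynomial cost (Theorem \ref{thm:lift}). As a consequence, for polynomial data and under the hypotheses of \cite[Theorem 3.8]{ALS} alone, all three obstructions disappear (Theorem \ref{thm:main}). The construction keeps several copies of the auxiliary variables. When the current copy can no longer satisfy its equations, it stays at an almost critical point of the residual. A new copy then takes over, scaled down by a power of that residual so that no jump occurs. The main point of the proof is that polynomially many copies are never exhausted (Proposition \ref{prop:scales}).

Section \ref{sec:pre} fixes notation and states the results we rely on. Section \ref{sec:lift} proves the general theorem. Section \ref{sec:upper} applies it to upper-level cardinality constraints. Section \ref{sec:mixed} treats the mixed model of \cite{ALS}, and the model with nonconvex followers that was left aside in \cite[Remark 3.2]{ALS}.

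\section{Preliminaries and notation}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\odot$ for the componentwise product, and $\|y\|_0$ for the number of nonzero entries of $y$. The \emph{norm} $\|Q\|$ of a polynomial $Q$ is the sum of the absolute values of its coefficients. A set $F$ is \emph{locally closed} at $\bar z\in F$ if its intersection with some closed ball centered at $\bar z$, of positive radius, is closed.

\paragraph{Single-Leader-Multi-Follower games:} The leader chooses $x\in X\subset\R^p$. Follower $i\in[M]$ chooses $y_i\in\R^{q_i}$ so as to minimize $f_i(x,\cdot,y_{-i})$ over
\[
Y_i(x,y_{-i})=\{v\in\R^{q_i}: g_i(x,v,y_{-i})\le0\},
\]
where $g_i$ has $m_i$ components. Let $q=\sum_iq_i$, and let $GNEP(x)$ be the set of $y\in\R^q$ at which all followers are optimal. For an integer $K\ge1$, the game is
\begin{equation}\label{eq:game}
\min_{(x,y)\in\F}\theta(x,y),\qquad \F=\{(x,y): x\in X,\ \|y\|_0\le K,\ y\in GNEP(x)\}.
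\end{equation}
The following hypotheses are required for all $i\in[M]$, $x\in X$ and $y_{-i}$.
\begin{itemize}
\item[$(H_1)$] The functions $f_i(x,\cdot,y_{-i})$ and $g_i(x,\cdot,y_{-i})$ are differentiable.
\item[$(H_2)$] The first is convex, and the components of the second are quasiconvex.
\item[$(H_3)$] Guignard's condition holds whenever $y$ is feasible for all followers: the normal cone to $Y_i(x,y_{-i})$ at $y_i$ is generated by the gradients of the active constraints.
\end{itemize}

\begin{theorem}[{\cite[Theorem 3.8]{ALS}}]\label{thm:ALS}
Under $(H_1)$--$(H_3)$, $(x,y)\in\F$ if and only if $x\in X$ and there are $u,\lambda$ with
\begin{equation}\label{eq:KKT}
\begin{gathered}
u\in[0,1]^q,\qquad \ind^\top u\ge q-K,\qquad u\odot y=0,\\
\nabla_{y_i}f_i+\sum_{k=1}^{m_i}\lambda_{ik}\nabla_{y_i}g_{ik}=0,\quad g_i\le0,\quad\lambda_i\ge0,\quad\lambda_i\odot g_i=0\qquad(i\in[M]),
\end{gathered}
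\end{equation}
all functions being evaluated at $(x,y)$. Hence \eqref{eq:game} and the problem of minimizing $\theta$ under these constraints have the same global solutions $(x,y)$.
\end{theorem}

\paragraph{Lifts:} A set $L\subset\R^n\times\R^d$ is a \emph{lift} of $F\subset\R^n$ if $F$ is its projection. The lift is \emph{open} at $(\bar z,\bar\xi)\in L$ if, for every sequence $z_j\to\bar z$ in $F$, there are $\xi_j\to\bar\xi$ with $(z_j,\xi_j)\in L$. It is \emph{open above} $\bar z$ if this holds for every such $\bar\xi$. For an objective $\vartheta:\R^n\to\R$, consider the property
\begin{equation}\label{eq:loc}
\bar z\text{ is a local minimizer of }\vartheta\text{ on }F\iff(\bar z,\bar\xi)\text{ is a local minimizer of }\vartheta(z)\text{ on }L.
\end{equation}
The direct implication always holds. If $L$ is open at $(\bar z,\bar\xi)$, the converse holds for every $\vartheta$, since a sequence of better points can be lifted (cf.\ \cite{BM,LKB}).

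\paragraph{Real algebraic geometry:} We use two classical results. The first is the gradient inequality of {\L}ojasiewicz \cite{Loj}: if a polynomial $P$ vanishes at $w^*$, there are $\kappa>0$ and $\beta\in(0,1)$ such that $|\nabla P|\ge\kappa|P|^\beta$ near $w^*$.

The second is a coarse form of effective quantifier elimination. We say that a first-order formula over $\R$ has \emph{format} $\Delta$ if it involves at most $\Delta$ real polynomials, each of degree at most $\Delta$. It has \emph{integer format} $\Delta$ if, in addition, these polynomials have integer coefficients and norm at most $2^\Delta$.

\begin{proposition}[{\cite[Theorem 14.16]{BPR}}]\label{prop:QE}
There is an absolute constant $\gamma\in\mathbb N$ with the following property. Let $n,\Delta\ge2$. Every prenex formula of format $\Delta$, with at most $n$ variables in total and at most two blocks of quantifiers, is equivalent to a quantifier-free formula of format $\Delta^{n^\gamma}$. The same holds for integer formats.
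\end{proposition}

Quantifier elimination turns qualitative statements into power bounds, as in the effective {\L}ojasiewicz inequalities of \cite{Sol}. We use this standard device in the following form.

\begin{lemma}\label{lem:power}
Let $\Phi(\delta,v)$ be a quantifier-free formula of format $D$ in two real variables, and let $E>D$ be an integer. Suppose that, for each $\delta>0$, $\Phi(\delta,v)$ holds for all sufficiently small $v>0$. Then $\Phi(\delta,\delta^E)$ holds for every $\delta\in(0,1]$ such that $\delta\|Q\|<|a|$ for each polynomial $Q$ of $\Phi$ and each nonzero coefficient $a$ of $Q$. In particular, it holds for all small $\delta>0$.
\end{lemma}

\begin{proof}
Let $Q=\sum a_{ij}\delta^iv^j\neq0$ occur in $\Phi$, and let $a$ be the nonzero coefficient for which $(j,i)$ is lexicographically smallest. If we take first $\delta>0$ and then $v>0$ small enough, every such $Q$ has the sign of its $a$. So $\Phi$ is true for this choice of signs. Since $E>D$, the same pair $(j,i)$ is the unique minimizer of $i+Ej$. Hence $Q(\delta,\delta^E)$ also has the sign of $a$ when $\delta\le1$ and $\delta\|Q\|<|a|$.
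\end{proof}

\section{Open lifts of polynomial size}\label{sec:lift}

\subsection{Almost critical scales of a polynomial}

Numbers that decrease by repeated squaring behave as if they were algebraically independent. This idea is familiar from the Witness Theorem in \cite{BCSS}. We need the following version, proved by a pigeonhole argument in the style of Siegel's lemma.

\begin{lemma}\label{lem:count}
Let $D\ge2$ be an integer, and let $Q_1,\dots,Q_\ell$ be integer polynomials in $N$ variables, of degree at most $D$ and norm at most $2^D$. Suppose that at some $c\in\R^N$ the numbers $s_k=|Q_k(c)|$ satisfy $0<s_1\le1/2$ and $0<s_{k+1}\le s_k^2$. Then $\ell\le(N+2)^2(\log_2D+3)^2$.
\end{lemma}

\begin{proof}
By induction, $s_k\le\frac12s_1\cdots s_{k-1}$. Order the subsets $I\subset[\ell]$ by $\sum_{k\in I}2^k$. Each product $\prod_{k\in I}s_k$ is then at most half the preceding one. So no nontrivial combination of the $2^\ell$ polynomials $\prod_{k\in I}Q_k$ with coefficients in $\{0,\pm1\}$ vanishes at $c$. Their $2^{2^\ell}$ subset sums are therefore distinct polynomials.

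These sums have degree at most $D\ell$ and integer coefficients of modulus at most $2^{\ell+D\ell}$. Counting such polynomials and taking logarithms gives
\[
2^\ell\le(D\ell+1)^N(\ell+D\ell+2)\le(D\ell+1)^{N+2}.
\]
Thus $\ell\le(N+2)(1+\log_2D+\log_2\ell)\le(N+2)(\log_2D+3)\sqrt\ell$.
\end{proof}

The constants in the gradient inequality are not uniform in the polynomial. The next proposition says that a uniform inequality nevertheless holds outside polynomially many scales. Given an integer $E$, we call $\delta\in(0,1/2]$ an \emph{almost critical scale} of a polynomial $P$ if there is $w$ with
\begin{equation}\label{eq:crit}
|w|\le1/\delta,\qquad P(w)=\delta^E,\qquad|\nabla P(w)|\le\delta^{E-1}.
\end{equation}

\begin{proposition}\label{prop:scales}
For each $r\ge2$ there are a power of two $E\ge2$ and an integer $R$, with $\log_2E$ and $R$ bounded by a polynomial in $r$, such that the following holds. No polynomial on $\R^r$ of degree at most $4$ with coefficients in $[-1,1]$ has almost critical scales $\delta_1,\dots,\delta_R$ satisfying $\delta_{k+1}\le\delta_k^2$ for all $k<R$.
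\end{proposition}

\begin{proof}
Let $N=\binom{r+4}{4}$, and let $P_c$ be the polynomial with coefficient vector $c\in[-1,1]^N$. We call a positive integer \emph{moderate} if it depends only on $r$ and its logarithm is bounded by a polynomial in $r$.

\emph{Step 1: the choice of $E$.} Let $\Phi(c,\delta,v)$ be the formula stating that there is no $w\in\R^r$ with
\begin{equation}\label{eq:relaxed}
\delta^2|w|^2\le1,\qquad v\le2P_c(w)\le4v,\qquad\delta^2|\nabla P_c(w)|^2\le4v^2.
\end{equation}
For fixed $c$ and $\delta>0$, it holds for all small $v>0$. Otherwise there would be points $w_j$ converging to a zero of $P_c$, with $P_c(w_j)>0$ and $|\nabla P_c(w_j)|\le4P_c(w_j)/\delta$. This contradicts the gradient inequality.

By Proposition \ref{prop:QE}, $\Phi$ is equivalent to a quantifier-free formula of moderate integer format $D\ge2$. Let $E$ be the least power of two larger than $D$. Expand the polynomials of this formula in powers of $(\delta,v)$, and let $\Q\subset\mathbb Z[c]$ be the family of all their coefficients. It has at most $D(D+1)^2$ members, of degree at most $D$ and norm at most $2^D$. For $c\in[-1,1]^N$ and $\delta\in(0,1]$, Lemma \ref{lem:power} gives
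\begin{equation}\label{eq:step1}
\big[\,Q(c)=0\text{ or }|Q(c)|>2^D\delta,\text{ for each }Q\in\Q\,\big]\implies\Phi(c,\delta,\delta^E).
\end{equation}

\emph{Step 2: approximate zeros are close to exact zeros.} For a subfamily $\Q'\subset\Q$, let $\Psi(\varepsilon,\eta)$ be the following statement: for every $c\in[-1,1]^N$ with $Q(c)^2\le\eta^2$ for all $Q\in\Q'$, there is a common zero $c'\in[-1,1]^N$ of $\Q'$ with $|c-c'|^2\le\varepsilon^2$. By compactness, for each $\varepsilon>0$ it holds for all small $\eta>0$.

The formula $\Psi$ has two blocks of quantifiers, $2N+2$ variables and moderate integer format. So it is equivalent to a quantifier-free formula of moderate integer format $D_1$, where $D_1$ does not depend on $\Q'$. Nonzero integers have modulus at least $1$, so Lemma \ref{lem:power} shows that
\begin{equation}\label{eq:step2}
\Psi(\varepsilon,\varepsilon^{D_1+1})\text{ holds whenever }0<\varepsilon<2^{-D_1}.
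\end{equation}

\emph{Step 3: each small almost critical scale is detected by $\Q$.} Put
\[
T=(E+5)(D_1+1),\qquad\delta_*=2^{-(D_1+4D+N+2)}.
\]
Let $\delta\le\delta_*$ be an almost critical scale of $P_c$, with $w$ as in \eqref{eq:crit}. We claim that
\begin{equation}\label{eq:step3}
\delta^T<|Q(c)|<\delta^{1/2}\quad\text{for some }Q\in\Q.
\end{equation}
Suppose not. Apply \eqref{eq:step2} with $\Q'=\{Q\in\Q:|Q(c)|\le\delta^T\}$ and $\varepsilon=\delta^{E+5}$. This gives a common zero $c'\in[-1,1]^N$ of $\Q'$ with $|c-c'|\le\delta^{E+5}$. Each $Q\in\Q$ is $D2^D$-Lipschitz on the cube. So for $Q\notin\Q'$,
\[
|Q(c')|\ge\delta^{1/2}-D2^D\delta^{E+5}\ge\tfrac12\delta^{1/2}>2^D\delta.
\]
By \eqref{eq:step1}, $\Phi(c',\delta,\delta^E)$ holds. On the other hand, $|w|\le1/\delta$ and $4N\delta\le1$ give
\[
|P_{c'}(w)-P_c(w)|\le N\delta^{E+1}\le\tfrac12\delta^E,\qquad|\nabla P_{c'}(w)-\nabla P_c(w)|\le4N\delta^{E+2}\le\delta^{E-1}.
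\]
Thus $w$ satisfies \eqref{eq:relaxed} for $(c',\delta,\delta^E)$, which is a contradiction.

\emph{Step 4: counting.} Let $k_0$ and $h$ be the least positive integers with $2^{-2^{k_0-1}}\le\delta_*$ and $2^h\ge4T$. Let $\ell_0$ be the bound of Lemma \ref{lem:count}, rounded up, and put $R=k_0+h\ell_0$. All these numbers are bounded by a polynomial in $r$.

Suppose that $P_c$ has scales $\delta_1,\dots,\delta_R$ as in the statement. Then $\delta_k\le\delta_*$ for $k\ge k_0$. For $l=0,\dots,\ell_0$, choose $Q_l$ satisfying \eqref{eq:step3} for $\delta_{k_0+lh}$. We get $0<|Q_0(c)|\le1/2$ and
\[
0<|Q_{l+1}(c)|<\delta_{k_0+(l+1)h}^{1/2}\le\delta_{k_0+lh}^{2T}<|Q_l(c)|^2.
\]
These $\ell_0+1$ polynomials contradict Lemma \ref{lem:count}.
\end{proof}

\subsection{The reformulation}

A \emph{certificate system} for $F\subset\R^n$ is a representation
\begin{equation}\label{eq:cert}
F=\{z\in Z:\ \exists w\in\R^r,\ h_1(z,w)=\dots=h_s(z,w)=0\},
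\end{equation}
where $Z\subset\R^n$ and each $h_l(z,\cdot)$ is a polynomial of degree at most $2$. We may assume $r\ge2$. A solution $w$ is called a \emph{certificate} of $z$. The system is \emph{continuous} if the coefficients of the $h_l(z,\cdot)$ are continuous on $Z$. It is \emph{polynomial} if $Z=\R^n$ and the $h_l$ are polynomials of degree at most $2$ in $(z,w)$. Its size is $n+r+s$.

Any finite system of polynomial equations and weak inequalities can be put in polynomial form. One replaces $a\ge0$ by $a=b^2$ with a new variable $b$, and adds one variable for each arithmetic operation.

Let $\hat P=\sum_lh_l^2$, and let $\rho(z)$ be $1$ plus the sum of the squared coefficients of $\hat P(z,\cdot)$. With $E$ and $R$ from Proposition \ref{prop:scales}, define
\[
P(z,w)=\frac{\hat P(z,w)}{\rho(z)},\qquad G(z,w)=P(z,w)^{1/E},\qquad\tilde P(z,\tau,\omega)=\tau^4P(z,\omega/\tau).
\]
The polynomial $P(z,\cdot)$ is nonnegative, has degree at most $4$ and has coefficients in $[-1,1]$. We regard $\tilde P(z,\cdot,\cdot)$ as a homogeneous polynomial, so it is also defined for $\tau=0$.

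A \emph{gauge} is a continuous function $\sigma:[0,1]\to[0,\infty)$ that vanishes exactly at $0$. Put $\delta_0=1/2$. Let $L_\sigma$ be the set of pairs $(z,\xi)$, where $\xi$ consists of a number $\nu$ and $R$ \emph{blocks} $(\tau_k,\omega_k,\delta_k)\in\R\times\R^r\times\R$, such that $z\in Z$, $\nu\ge0$, $\delta_R=0$ and, for all $k\in[R]$,
\begin{equation}\label{eq:L}
\left\{
\begin{aligned}
&\tau_k\ge0,\qquad\tau_k^2+|\omega_k|^2=\delta_{k-1}^2,\qquad0\le\delta_k\le\tau_k^2,\\
&\tilde P(z,\tau_k,\omega_k)=\tau_k^4\delta_k^E,\\
&\sigma(\delta_{k-1})\le\nu a_k,\quad\text{where }a_k:=\tau_k^2-\delta_k,\\
&\sigma(\delta_k)\le\nu b_k,\quad\text{where }b_k:=\tau_k^6\delta_k^{2E-2}-|\nabla_\omega\tilde P(z,\tau_k,\omega_k)|^2.
\end{aligned}
\right.
\end{equation}
The set $L_\sigma$ is closed if $Z$ is closed and the system is continuous.

The \emph{length} of a point of $L_\sigma$ is the least $\ell$ with $\delta_\ell=0$. By the first line of \eqref{eq:L}, the blocks with $k>\ell$ vanish. For $k\le\ell$, the third line gives $a_k>0$, and hence $\tau_k>0$. These blocks are determined by the points $w_k=\omega_k/\tau_k$ through
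\begin{equation}\label{eq:block}
\tau_k=\frac{\delta_{k-1}}{\sqrt{1+|w_k|^2}},\qquad\omega_k=\tau_kw_k,\qquad\delta_k=G(z,w_k).
\end{equation}
Conversely, a block given by \eqref{eq:block} satisfies both equations in \eqref{eq:L}, and
\begin{equation}\label{eq:b}
b_k=\tau_k^6\big(\delta_k^{2E-2}-|\nabla_wP(z,w_k)|^2\big).
\end{equation}
If $\delta_k=0$, then $w_k$ minimizes $P(z,\cdot)$, so $b_k=0$.

\begin{theorem}\label{thm:lift}
Let $F$ have the certificate system \eqref{eq:cert}. There is a power of two $E'$, depending only on $(n,r)$ and with $\log_2E'$ bounded by a polynomial in $n+r$, such that the following holds with $\sigma_0(\delta)=\delta^{E'}$.
\begin{itemize}
\item[(a)] For every gauge $\sigma$, the set $L_\sigma$ is a lift of $F$. At a point of length $\ell$, the vector $w_\ell$ is a certificate of $z$.
\item[(b)] If the system is polynomial, then $L_{\sigma_0}$ is open above every point at which $F$ is locally closed.
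\item[(c)] If the system is polynomial and $\vartheta$ is a polynomial of degree at most $2$, then \eqref{eq:loc} holds at every point of $L_{\sigma_0}$, with no assumption on $F$.
\item[(d)] If the system is continuous, there is a gauge $\sigma$ such that $L_\sigma$ is open above every point at which $F$ is locally closed. Moreover, $L_{\sigma_0}$ is open above $\bar z\in F$ if all points of $F$ near $\bar z$ have certificates in one bounded set.
\end{itemize}
\end{theorem}

The proof rests on a lifting lemma. For a continuous system, a nonempty compact set $C\subset F$ and $\delta>0$, put
\begin{equation}\label{eq:B}
B_C(\delta)=\sup_{z\in C}\ \inf\big\{1+|w|^2:\ 6(1+|w|^2)\,G(z,w)<\delta^2\big\}.
\end{equation}
This number is finite. Indeed, a certificate of $z$ satisfies the strict inequality at all points near $z$, and finitely many such neighborhoods cover $C$. Also $B_C\ge1$, and $B_C$ is nonincreasing.

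\begin{lemma}\label{lem:lift}
Let the system be continuous and let $C\subset F$ be compact. Suppose that
\begin{equation}\label{eq:gauge}
\sigma(\delta)\,B_C(\delta)\,\delta^{-2E-1}\to0\quad\text{as }\delta\downarrow0.
\end{equation}
If $z_j\to\bar z$ in $C$ and $(\bar z,\bar\xi)\in L_\sigma$, there are $\xi_j\to\bar\xi$ with $(z_j,\xi_j)\in L_\sigma$ for all large $j$.
\end{lemma}

\begin{proof}
We use Ekeland's argument \cite{Eke} on the function $G$, as is customary in the theory of error bounds (see \cite{BDLM}). Given $z$ and $w^0$, let $w$ minimize the continuous coercive function $G(z,\cdot)+|\cdot-w^0|/(2E)$. We call $w$ a \emph{correction} of $w^0$. It satisfies
\begin{equation}\label{eq:eke}
G(z,w)\le G(z,w^0),\qquad|w-w^0|\le2E\,G(z,w^0),\qquad|\nabla_wP(z,w)|\le\tfrac12G(z,w)^{E-1}.
\end{equation}
For the last inequality, note that both sides vanish if $G(z,w)=0$. Otherwise $G(z,\cdot)$ is differentiable at $w$ with $|\nabla_wG|\le1/(2E)$, and $\nabla_wP=EG^{E-1}\nabla_wG$.

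Let $\ell$ be the length of $(\bar z,\bar\xi)$. Bars denote the quantities attached to this point. By \eqref{eq:L}, we have $\bar a_k>0$ for $k\le\ell$ and $\bar b_k>0$ for $k<\ell$. We now build the blocks above $z=z_j$, for large $j$, omitting the index $j$.

\emph{Blocks $k\le\ell$.} Put $w_k=\bar w_k$ for $k<\ell$, let $w_\ell$ be a correction of $\bar w_\ell$, and use \eqref{eq:block}. Since $G(z_j,\bar w_\ell)\to0$, we have $w_\ell\to\bar w_\ell$. So these blocks converge to those of $\bar\xi$, and in particular $\delta_\ell\to0$. For large $j$ we have $a_k>0$ for $k\le\ell$ and $b_k>0$ for $k<\ell$. The corresponding ratios $\sigma(\delta_{k-1})/a_k$ and $\sigma(\delta_k)/b_k$ converge to limits that are at most $\bar\nu$.

\emph{Blocks $\ell<k\le R$.} These are defined successively, and will satisfy $\delta_k\le\delta_{k-1}^2$. If $\delta_{k-1}=0$, take the zero block. Otherwise $0<\delta_{k-1}\le\delta_\ell$, and by \eqref{eq:B} there is $w^0$ with
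\[
6(1+|w^0|^2)\,G(z,w^0)<\delta_{k-1}^2,\qquad1+|w^0|^2\le2B_C(\delta_{k-1}).
\]
Let $w_k$ be a correction of $w^0$, and use \eqref{eq:block}. For $j$ so large that $E\delta_\ell^2\le1$, we have $|w_k-w^0|\le1$, and hence $1+|w_k|^2\le3(1+|w^0|^2)$. It follows that
\begin{equation}\label{eq:amargin}
\delta_k\le\frac{\tau_k^2}{2},\qquad a_k\ge\frac{\tau_k^2}{2}\ge\frac{\delta_{k-1}^2}{12\,B_C(\delta_{k-1})}.
\end{equation}
All entries of these blocks have modulus at most $\delta_\ell$. So they converge to $0$, which is their value in $\bar\xi$.

We now have $\delta_k\le\tau_k^2\le\delta_{k-1}^2$ for every $k\in[R]$. For $k\ge\ell$, formulas \eqref{eq:b} and \eqref{eq:eke} give
\begin{equation}\label{eq:bmargin}
b_k\ge\tfrac34\tau_k^6\delta_k^{2E-2}\ge\tfrac34\delta_k^{2E+1}.
\end{equation}

\emph{The blocks are not exhausted.} Suppose that $\delta_R>0$. Then all $\delta_k$ and all $b_k$ are positive, so $|\nabla_wP(z,w_k)|<\delta_k^{E-1}$. Moreover $P(z,w_k)=\delta_k^E$ and $|w_k|^2\le\tau_k^{-2}\le\delta_k^{-2}$. Thus $\delta_1,\dots,\delta_R$ are almost critical scales of $P(z,\cdot)$, contradicting Proposition \ref{prop:scales}. Hence $\delta_R=0$.

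\emph{The choice of $\nu$.} Let $\nu$ be the maximum of $\bar\nu$ and of all ratios $\sigma(\delta_{k-1})/a_k$ and $\sigma(\delta_k)/b_k$ that have a nonzero numerator. Since all $a_k$ and $b_k$ are nonnegative, \eqref{eq:L} holds. The ratios not yet discussed tend to $0$, by \eqref{eq:gauge}, \eqref{eq:amargin} and \eqref{eq:bmargin}. Therefore $\nu\to\bar\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lift}]
Let $D_2=(2E+8)^{(n+2r+2)^\gamma}$, and let $E'$ be the least power of two larger than $2E(D_2+2)+1$. Then $\sigma_0$ satisfies \eqref{eq:gauge} as soon as
\begin{equation}\label{eq:growth}
B_C(\delta)=O\big(\delta^{-2E(D_2+1)}\big)\quad\text{as }\delta\downarrow0.
\end{equation}

(a) At a point of length $\ell$ we have $G(z,w_\ell)=0$, so $w_\ell$ is a certificate. Conversely, if $w_1$ is a certificate of $z$, define the first block by \eqref{eq:block}, let the others vanish, and take $\nu=\sigma(1/2)/\tau_1^2$.

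(b) Let $C=\{z\in F:|z-\bar z|\le\varepsilon_0\}$ be compact, with $\varepsilon_0>0$. Consider the following formula in $(\delta,\eta)$: for all $(z,w')$ with $\hat P(z,w')=0$ and $|z-\bar z|^2\le\varepsilon_0^2$, there is $w$ with
\[
\eta(1+|w|^2)\le1,\qquad6^E(1+|w|^2)^E\hat P(z,w)<\rho(z)\delta^{2E}.
\]
Since $B_C(\delta)$ is finite, for each $\delta>0$ it holds for all small $\eta>0$. It has two blocks of quantifiers, $n+2r+2$ variables and format $2E+8$. By Proposition \ref{prop:QE} and Lemma \ref{lem:power}, it holds for $\eta=\delta^{D_2+1}$ and all small $\delta$. Thus $B_C(\delta)\le\delta^{-D_2-1}$ for small $\delta$, which gives \eqref{eq:growth}. Every sequence of $F$ converging to $\bar z$ eventually lies in $C$, so Lemma \ref{lem:lift} applies.

(c) Let $(\bar z,\bar\xi)\in L_{\sigma_0}$, and suppose that $\bar z$ is not a local minimizer of $\vartheta$ on $F$. For each $\varepsilon>0$ and all small $\eta>0$, there is then $(z,w)$ with
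\[
\hat P(z,w)=0,\qquad\vartheta(z)<\vartheta(\bar z),\qquad|z-\bar z|^2\le\varepsilon^2,\qquad\eta(1+|w|^2)\le1.
\]
As in (b), we may take $\eta=\varepsilon^{D_2+1}$ when $\varepsilon$ is small. So for large $j$ there is $z_j\in F$, with a certificate $w^j$, such that
\[
\vartheta(z_j)<\vartheta(\bar z),\qquad|z_j-\bar z|\le1/j,\qquad1+|w^j|^2\le j^{D_2+1}.
\]
Let $C\subset F$ be the compact set formed by $\bar z$ and these points. Fix a certificate $\bar w$ of $\bar z$. Then $P(z_j,\bar w)\le\kappa/j$ for some constant $\kappa$.

Given $\delta$ and $j$, either $\bar w$ satisfies the inequality in \eqref{eq:B} at $z_j$, or $j\le\kappa'\delta^{-2E}$ with $\kappa'=\kappa\,6^E(1+|\bar w|^2)^E$. In the second case we use $w^j$ instead. This proves \eqref{eq:growth}. By Lemma \ref{lem:lift}, the points $z_j$ have lifts converging to $(\bar z,\bar\xi)$, so this point is not a local minimizer.

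(d) By the Lindel\"of property, there are compact sets $C_1\subset C_2\subset\cdots$ in $F$ such that every point at which $F$ is locally closed has some $C_l$ as a neighborhood in $F$. The numbers
\[
s_l=(l+1)^{-2E-2}\big/B_{C_l}\big(1/(l+1)\big)
\]
decrease to $0$. Put $\sigma(0)=0$ and $\sigma(1/l)=s_l$, and interpolate linearly. For $C=C_{l_0}$, $l\ge l_0$ and $\delta\in[1/(l+1),1/l]$, the expression in \eqref{eq:gauge} is at most $1/(l+1)$. So Lemma \ref{lem:lift} applies to every $C_{l_0}$.

For the last assertion, let $z_j\to\bar z$ in $F$, and let $C$ consist of $\bar z$ and a tail of this sequence. Then $B_C$ is bounded, and \eqref{eq:growth} holds.
\end{proof}

\begin{remark}\label{rem:size}
For a polynomial system, $L_{\sigma_0}$ can be written with polynomially many quadratic constraints. Introduce a variable for $1/\rho(z)$ and one for each arithmetic operation in \eqref{eq:L}, computing the powers by repeated squaring. The new variables are continuous functions of the old ones, so Theorem \ref{thm:lift} is unaffected.
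\end{remark}

Local closedness cannot be dropped from (b), whichever closed lift is used. The argument is a variant of the necessity of openness in \cite{LKB}.

\begin{proposition}\label{prop:nec}
Let $L$ be a closed lift of $F$, and suppose that $F$ is not locally closed at $\bar z\in F$. For every $(\bar z,\bar\xi)\in L$, there is a $C^\infty$ objective for which \eqref{eq:loc} fails. In particular, $L$ is not open at $(\bar z,\bar\xi)$.
\end{proposition}

\begin{proof}
Let $A\subset F$ be the projection of the intersection of $L$ with the closed unit ball centered at $(\bar z,\bar\xi)$. Since $A$ is compact, it is not a neighborhood of $\bar z$ in $F$. Take a $C^\infty$ function $\vartheta\le0$ that vanishes exactly on $A$. Then $(\bar z,\bar\xi)$ is a local minimizer on $L$, while $\bar z$ is not one on $F$.
\end{proof}

\section{SLMF games with upper-level cardinality constraints}\label{sec:upper}

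We call $(\bar x,\bar y)\in\F$ a \emph{leader-local solution} of \eqref{eq:game} if there is $\varepsilon>0$ such that
\[
\theta(\bar x,\bar y)\le\theta(x,y)\quad\text{for all }(x,y)\in\F\text{ with }|x-\bar x|\le\varepsilon.
\]
No proximity of $y$ to $\bar y$ is required. This is the local optimistic solution of \cite{Dempe}: $\bar x$ locally minimizes $x\mapsto\inf\{\theta(x,y):(x,y)\in\F\}$, and the infimum at $\bar x$ is attained at $\bar y$. The following variant of \cite[Example 3.7]{ALS} shows that minimizing $\theta$ over a lift of $\F$ does not capture this notion, even if the lift is open.

\begin{example}
Take $X=[-1,1]$, $K=1$ and $\theta=x^2-y_1-2y_2$. Each of two followers minimizes the zero function over $[0,1]$. The point $x=0$, $y=(1,0)$ is a local minimizer on $\F$, because nearby feasible points have $y_2=0$. It therefore gives a local minimizer on every lift of $\F$. It is not leader-local, since $y=(0,1)$ is better for the same $x$.\hfill$\Diamond$
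\end{example}

We thus treat $y$ itself as part of the certificate, and lift the set
\[
\Ep=\{(x,t):\ \exists y,\ (x,y)\in\F,\ \theta(x,y)\le t\}.
\]
We say that the game has \emph{polynomial data} if $\theta$, $f_i$ and $g_i$ are polynomials, and $X$ is defined by finitely many polynomial equations and weak inequalities. Its \emph{size} is the number of variables and constraints, plus the number of arithmetic operations in given expressions for these polynomials. The next theorem is our main result on games.

\begin{theorem}\label{thm:main}
Consider problem \eqref{eq:game} with polynomial data, and assume $(H_2)$ and $(H_3)$. Then one can construct a problem
\begin{equation}\label{eq:final}
\min\{t:\ (x,t,\xi)\in L\},
\end{equation}
with quadratic constraints and of size polynomial in the size of the game, that has the following properties.
\begin{itemize}
\item[(i)] $L$ is a lift of $\Ep$. From each $(x,t,\xi)\in L$ one reads off a vector $y(\xi)$ with $(x,y(\xi))\in\F$ and $\theta(x,y(\xi))\le t$.
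\item[(ii)] A point $(x,t,\xi)\in L$ is a global solution of \eqref{eq:final} if and only if $(x,y(\xi))$ is a global solution of \eqref{eq:game} and $t=\theta(x,y(\xi))$.
\item[(iii)] A point $(x,t,\xi)\in L$ is a local solution of \eqref{eq:final} if and only if $(x,y(\xi))$ is a leader-local solution of \eqref{eq:game} and $t=\theta(x,y(\xi))$.
\item[(iv)] $L$ is open above every point at which $\Ep$ is locally closed. In particular, it is open everywhere if $\F$ is compact.
\end{itemize}
Every global or leader-local solution of \eqref{eq:game} arises in this way. All of this remains true without $(H_2)$ and $(H_3)$, for any set $\F$ given by a polynomial certificate system, if the size of that system is counted in the size of the game.
\end{theorem}

\begin{proof}
Hypothesis $(H_1)$ is automatic. By Theorem \ref{thm:ALS}, $\F$ is described by $x\in X$ and \eqref{eq:KKT}. The gradients are evaluated with polynomially many operations, so $\F$ has a polynomial certificate system of polynomial size. This is the only use of $(H_2)$ and $(H_3)$.

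Add the inequality $\theta(x,y)\le t$, and move $y$ into the certificate. This gives a polynomial certificate system for $\Ep$, with $z=(x,t)$. Let $L$ be the set $L_{\sigma_0}$, written as in Remark \ref{rem:size}, and let $y(\xi)$ be the $y$-part of the certificate $w_\ell$.

Assertion (i) is Theorem \ref{thm:lift}(a). The proof of that statement also shows that every $(x,y)\in\F$ has the form $(x,y(\xi))$ with $(x,\theta(x,y),\xi)\in L$. Hence the two problems have the same infimum, and (ii) follows. Assertion (iv) is Theorem \ref{thm:lift}(b), since $\Ep$ is closed when $\F$ is compact.

For (iii), let $(\bar x,\bar t,\bar\xi)\in L$. By Theorem \ref{thm:lift}(c), it is a local solution if and only if $(\bar x,\bar t)$ is a local minimizer of $t$ on $\Ep$. We claim that this is equivalent to
\begin{equation}\label{eq:lead}
\theta(x,y)\ge\bar t\quad\text{for all }(x,y)\in\F\text{ with }x\text{ near }\bar x.
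\end{equation}
Condition \eqref{eq:lead} is clearly sufficient. If it fails, there are $(x_j,y_j)\in\F$ with $x_j\to\bar x$ and $\theta(x_j,y_j)<\bar t$. Put $t_j=\max\{\theta(x_j,y_j),\bar t-1/j\}$. Then $(x_j,t_j)\in\Ep$ converges to $(\bar x,\bar t)$ and $t_j<\bar t$, which proves the claim. Finally, since $\theta(\bar x,y(\bar\xi))\le\bar t$, condition \eqref{eq:lead} says exactly that equality holds and that $(\bar x,y(\bar\xi))$ is leader-local.
\end{proof}

For data that are not polynomial, we keep $y$ among the original variables and obtain a statement about local minimizers in the pair $(x,y)$.

\begin{corollary}\label{cor:general}
Assume $(H_1)$--$(H_3)$, and suppose that $g_i$, $\nabla_{y_i}f_i$ and $\nabla_{y_i}g_i$ are continuous on $X\times\R^q$. Then $\F$ has a lift $L_\sigma$ with polynomially many variables and constraints such that \eqref{eq:loc} holds, for every objective, above each point at which $\F$ is locally closed. If the multipliers in \eqref{eq:KKT} can be chosen locally bounded on $\F$, then \eqref{eq:loc} holds everywhere for $\sigma=\sigma_0$.
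\end{corollary}

\begin{proof}
After adding squared slack variables, \eqref{eq:KKT} is a continuous certificate system for $\F$, with $z=(x,y)$ and $Z=X\times\R^q$. Apply Theorem \ref{thm:lift}(d).
\end{proof}

By Proposition \ref{prop:nec}, no closed lift has this property above a point where $\F$ is not locally closed. Such points do occur under $(H_1)$--$(H_3)$.

\begin{example}
Let $X=[-1,1]^2$ and $K=1$. A single follower minimizes $x_2y$ subject to $\pm x_1y\le0$ and $-1\le y\le1$. The constraints are affine in $y$, so $(H_1)$--$(H_3)$ hold. The origin belongs to $\F$, and so do all points $(x_1,x_2,0)$ with $x\in X$ and $x_1\ne0$. The points $(0,x_2,0)$ with $x_2\ne0$ do not. Thus $\F$ is not locally closed at the origin. Theorem \ref{thm:main}(iii) still applies to this game, for each polynomial $\theta$.\hfill$\Diamond$
\end{example}

\section{SLMF games with mixed or lower-level cardinality constraints}\label{sec:mixed}

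For $S\subset[q_i]$, let $Y_i^S(x,y_{-i})$ be the set of $v\in Y_i(x,y_{-i})$ with $v_j=0$ for all $j\notin S$.

In the \emph{mixed} model of \cite[Section 4]{ALS}, the leader also chooses $u\in[0,1]^q$ with $\ind^\top u\ge q-K$, and follower $i$ must satisfy $u_i\odot y_i=0$. That paper reformulates it for linear lower-level data, in the sense of global solutions.

\begin{corollary}
Consider the mixed model with polynomial data. Assume $(H_2)$, and assume Guignard's condition at all points of all sets $Y_i^S(x,y_{-i})$ with $x\in X$, each equation being written as two inequalities. Then the conclusions of Theorem \ref{thm:main} hold, with either $(x,u)$ or $x$ alone as the leader's variable.
\end{corollary}

\begin{proof}
The feasible set of follower $i$ is $Y_i^S$ with $S=\{j:u_{ij}=0\}$. So $(x,u,y)$ is feasible if and only if $x\in X$ and \eqref{eq:KKT} holds with a term $\mu_i\odot u_i$ added to the $i$th stationarity equation, for some $\lambda$ and some free vectors $\mu_i$. This gives a polynomial certificate system, and the last assertion of Theorem \ref{thm:main} applies. We group $u$ with $x$ in the first case and with $y$ in the second.
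\end{proof}

The qualification hypothesis is automatic when $g_i$ is affine in $y_i$.

In the \emph{lower-level} model of \cite[Remark 3.2]{ALS}, the constraint $\|y\|_0\le K$ belongs to every follower's problem. These problems are nonconvex, and the equilibria need not form a closed set. For instance, let $K=1$, and let two followers minimize $(y_1-x)^2$ and $-y_2$ over $[0,1]$. Then $y=(x,0)$ is an equilibrium for $x\in(0,1]$, but not for $x=0$. Neither difficulty affects Theorem \ref{thm:main}.

\begin{corollary}
Consider the lower-level model with polynomial data. Suppose that $f_i$ is convex in $y_i$, that $g_i=A_i(x,y_{-i})y_i-d_i(x,y_{-i})$, and that each set $Y_i(x,y_{-i})$ is bounded. Then the conclusions of Theorem \ref{thm:main} hold, with size polynomial in the size of the game and in $\sum_i\sum_{k\le K}\binom{q_i}{k}$. In particular, the size is polynomial if either $K$ or $\max_iq_i$ is bounded.
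\end{corollary}

\begin{proof}
For $i\in[M]$ and $S\subset[q_i]$ with $\#S\le K$, consider three conditions.
\begin{enumerate}
\item There is $v$ with $v\odot y_{-i}\le\ind$ and $v^\top y_{-i}\ge K-\#S+1$.
\item There is $\lambda\ge0$ with $(A_i^\top\lambda)_j=0$ for all $j\in S$ and $d_i^\top\lambda=-1$.
\item There is a KKT point $v$ of $f_i(x,\cdot,y_{-i})$ on $Y_i^S$ with $f_i(x,v,y_{-i})\ge f_i(x,y)$.
\end{enumerate}
The first says that $\#S+\|y_{-i}\|_0>K$. The feasible set of follower $i$ is thus the union of the sets $Y_i^S$ for which it fails. By Farkas' lemma, the second says that $Y_i^S$ is empty. Since $Y_i^S$ is a bounded polyhedron and $f_i$ is convex in $y_i$, the third says that $Y_i^S$ is nonempty and contains no better response than $y_i$.

Hence $y$ is an equilibrium if and only if $\|y\|_0\le K$, all $g_i(x,y)\le0$, and one of the three conditions holds for each pair $(i,S)$. The cardinality bound is expressed by the first line of \eqref{eq:KKT}. With slack variables, each of the three conditions states that a sum of squares has a zero. Their disjunction states that the product of these three sums has a zero. We obtain a polynomial certificate system of the stated size, and Theorem \ref{thm:main} applies.
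\end{proof}

\section{Conclusions}

For polynomial data, local exactness costs only a polynomial increase in size once the feasible set has an exact description with auxiliary variables. This upgrades the global equivalence of \cite{ALS} to an equivalence for local solutions in the leader's variable, and extends it to the mixed and lower-level models. For data that are merely continuous, Corollary \ref{cor:general} covers local solutions in the pair $(x,y)$ only.

These results concern the structure of reformulations, and we make no claim about numerical efficiency or stationary points. The polynomial bounding $R$ has not been optimized and depends on the constant in Proposition \ref{prop:QE}. The numbers $\delta_k$ can be doubly exponentially small. Moreover, finding a local minimizer is already NP-hard for quadratic programs \cite{AZ}. It remains open how small $R$ can be, and whether an open lift of polynomial size can be chosen compact when the original lift is compact.

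\end{document}
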